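# From One Source to All in Noisy Orthogonal Mixtures: A Black-Box Reduction and Near-Optimal Blind Separation from a Single Adaptive Output

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper asks whether the blind extraction of one source needs fewer data than the separation of all $N$. For orthogonal mixtures of bounded independent sources in white Gaussian noise, we find two settings in which it essentially does not.

When all the sensors are recorded and the sources are identically distributed, any algorithm that extracts one source from $T$ snapshots yields one that recovers every source from $T+O(\log N)$ snapshots. The reduction makes polynomially many calls, with an arbitrarily small fixed loss in accuracy and signal-to-noise ratio.

When only one adaptively chosen linear output is observed per snapshot, and the sources have zero skewness and kurtoses bounded away from zero, both tasks take $N^4$ snapshots up to logarithmic factors. Non-adaptive receivers need $N^5$. Under the same assumptions, with $E\ge N^{1/3}$ simultaneous outputs and unrestricted computation, one source takes $N^4/E^3$ snapshots, again up to logarithmic factors.

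## 1. INTRODUCTION

Blind Source Separation (BSS) recovers all the independent components of a linear mixture. Blind Source Extraction (BSE) recovers only a few, in the hope of a much smaller cost when the array is large. Extraction by deflation goes back to [2], and its criteria to Projection Pursuit [3]. Cruces, Cichocki and Amari [1] pointed out the theoretical gap between extracting one source and extracting the whole set, and gave a family of contrasts that covers every intermediate group size. This leaves open how the difficulty of the problem depends on the number of sources requested and on the number of simultaneous outputs.

When all the sensors are recorded, the orders of the statistical and computational sample sizes of kurtosis-based BSS have been studied in [4]. Such results do not compare BSE and BSS at a given sample size and accuracy. Deflation does not provide the comparison either, since removing an inaccurately extracted source destroys the model. Black-box reductions from several components to one are known for principal components [5], but we know of none of the present kind for independent components.

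The contrasts of [1] depend only on the outputs. They therefore also make sense for a receiver that combines its sensors before sampling, as an analog beamformer does. Second-order problems of this type have been studied in [6, 9]. For polynomial responses of degree $r$ with one hidden direction, the number of noisy evaluations is about $N^r$, and the upper bound extends to the leading direction of a tensor of fixed rank [7, 8]. These lower bounds do not cover a hidden basis in which every direction carries a source. Repeating the known procedure for $N$ sources suggests a cost of $N^5$ for the kurtosis.

In this paper we treat both settings, for noisy orthogonal mixtures of bounded sources. For recorded data and identically distributed sources, we reduce separation to extraction without deflation. For a single adaptive output, and sources with zero skewness and kurtoses bounded away from zero, we give an algorithm that separates all the sources with about $N^4$ snapshots. We also prove that no receiver can extract even one with substantially fewer.

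Section 2 fixes the model. Section 3 proves the reduction. Section 4 presents the algorithms for receivers with $E$ outputs, and section 5 the lower bounds. Section 6 compares them and states what remains open. Section 7 concludes.

## 2. SIGNAL MODEL AND NOTATION

The snapshots are independent copies of

$$x=\rho As+\sigma z,\qquad 0<\rho<1,\quad \sigma^2=1-\rho^2. \tag{1}$$

Here $A$ is an unknown $N\times N$ orthogonal matrix with columns $a_j$, and $z$ is an independent standard Gaussian vector. The sources $s_j$ are independent, with zero mean, unit variance and $|s_j|\le B$. The observations are thus white, as in [1]. We call $\rho$ the *signal level*. The *accuracy* of a unit vector $u$ on source $j$ is $|u^Ta_j|$.

A *receiver with $E$ outputs* chooses, at each time $t$, an $E\times N$ matrix $U_t$ with $U_tU_t^T=I$, and sees only

$$y(t)=U_tx(t). \tag{2}$$

The matrix may depend on earlier outputs and on private randomness. If it does not depend on the outputs, the receiver is *non-adaptive*.

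Put $\kappa_j=\rho^4(\mathbb Es_j^4-3)$. Sections 4 and 5 use, respectively, the following assumptions.

- **(A1)** $0<\kappa_-\le|\kappa_j|\le\kappa_+$ for all $j$.
- **(A2)** $\mathbb Es_j^3=0$ for all $j$.

Throughout, $N$ is sufficiently large and $L=\log N$. Constants $c,C$ may depend on the fixed parameters, but never on $N$, $E$ or the number of snapshots. The notation $\tilde O$ hides a fixed power of $L$. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|_m$ for the $L^m$ norm. Since the sources are bounded, $\|w^Tx\|_m\le C\sqrt m\,|w|$.

Besides standard concentration inequalities [10], we use two tools. Burkholder's inequality [11] gives, for martingale differences $d_i$ and $m\ge2$,

$$\Big\|\sum_i d_i\Big\|_m\le m\Big(\sum_i\|d_i\|_m^2\Big)^{1/2}. \tag{3}$$

The median-of-means estimator [12] finds the mean of a variable of bounded variance within $\Delta\le1$, with failure probability $e^{-t}$, from $O(t/\Delta^2)$ samples when $t\ge1$.

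## 3. FROM THE EXTRACTION OF ONE SOURCE TO THE SEPARATION OF ALL

An extraction algorithm may return the same source whenever it is run on a given record. We show that a little added noise forces it to return every source with inverse-polynomial probability. The gradient estimate used for this is a form of Hamilton's [13]. The underlying principle, that smoothing spreads a rare event, is familiar from reverse hypercontractivity [14].

**Theorem 1.** *Let the sources in (1) share one fixed law. Fix $0<\rho'<\rho<1$, $0<q\le1$, $0<\eta<q/5$ and $a>0$. Suppose that an algorithm $\mathcal A$, given $T$ snapshots at level $\rho'$ with a Haar-distributed mixing matrix, returns with probability at least $N^{-a}$ a unit vector of accuracy at least $q$ on some source.*

*Then there is an algorithm which, for every orthogonal $A$, uses $T+CL$ snapshots at level $\rho$, at most $N^C$ calls to $\mathcal A$ and $N^CT$ further operations. With probability at least $1-1/N$, it returns at most $N$ unit vectors, among which every source has one of accuracy at least $q-5\eta$.*

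The constant $C$ does not depend on $\mathcal A$. The reduction may use the source law. If $q-5\eta>1/\sqrt2$, the outputs correspond one-to-one to the sources.

**Proof:** *Step 1: a list that contains every source.* Write the first $T$ snapshots as $X=AY$, where $Y$ has independent identically distributed entries. Put $r=\rho'/\rho$. One trial draws a standard Gaussian matrix $W$ and a Haar matrix $O$, and returns

$$u=O^T\mathcal A\big(O(rX+\sqrt{1-r^2}\,W)\big).$$

The input of $\mathcal A$ has exactly the law in the hypothesis. Given $Y$, the probability that $|u^Ta_j|\ge q$ has the form

$$h(Y)=\mathbb E_W\,\pi\big(rY+\sqrt{1-r^2}\,W\big),\qquad 0\le\pi\le1,$$

where $\pi$ depends on $j$ but not on $A$. The sources are exchangeable, so $\mathbb Eh\ge N^{-a-1}$. In particular, $h$ is smooth and positive.

For a direction $e$ of unit Frobenius norm and $\lambda>0$, Jensen's inequality gives

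$$\lambda\frac{\mathbb E_W[\pi\langle e,W\rangle]}{h}\le\log\frac{\mathbb E_W[\pi\, e^{\lambda\langle e,W\rangle}]}{h}\le\frac{\lambda^2}2+\log\frac1h .$$

Since $\nabla h=r(1-r^2)^{-1/2}\,\mathbb E_W[\pi W]$, optimizing over $\lambda$ yields $|\nabla\log h|\le C\sqrt{\log(1/h)}$. Hence $f=\sqrt{1+\log(1/h)}$ is $C$-Lipschitz.

The convolution of a compactly supported law on $\mathbb R$ with a non-degenerate Gaussian satisfies a logarithmic Sobolev inequality [15]. By tensorization and Herbst's argument,

$$\mathbb P(|f(Y)-\mathbb Ef|\ge t)\le2e^{-ct^2}. \tag{4}$$

The event $h\ge N^{-a-1}/2$ has probability at least $N^{-a-1}/2$, and $f\le C\sqrt L$ on it. So (4) forces $\mathbb Ef\le C\sqrt L$. A second use of (4) gives $h\ge N^{-C'}$ with probability at least $1-N^{-3}$.

Make $\lceil N^{C'+1}\rceil$ independent trials on the same record. With probability at least $1-2N^{-2}$, the resulting list contains a vector of accuracy at least $q$ for every source.

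*Step 2: reading accuracies from cumulants.* Let $k=\lceil(q-2\eta)^{-2}\rceil$. A *configuration* is a sequence $\Gamma=(\gamma_j)_{j\ge1}$ in $\mathbb R^{k+1}$, ordered by decreasing norm, with $\sum_j|\gamma_j|^2\le k+1$. Configurations form a compact set under termwise convergence. The tensors $P_m(\Gamma)=\sum_j\gamma_j^{\otimes m}$ are continuous for $m\ge3$, because $|\gamma_j|^2\le(k+1)/j$.

Let $\mathcal R$ be the set of even orders $m\ge4$ at which the source cumulant $c_m$ is non-zero. By Marcinkiewicz's theorem [16], a bounded non-constant variable has infinitely many non-zero cumulants. Applied to $s_1-s_2$, this shows that $\mathcal R$ is infinite.

Suppose that $P_m(\Gamma)=P_m(\Gamma')$ for all $m\in\mathcal R$. For each $w$, let $m\to\infty$ in $\sum_j|w^T\gamma_j|^m$ and remove the largest terms successively. This shows that the non-zero values of $|w^T\gamma_j|$ and $|w^T\gamma'_l|$ coincide. Each non-zero $\gamma_j$ therefore equals some $\pm\gamma'_l$. Otherwise, a $w$ outside the countably many hyperplanes $\gamma_j^\perp$ and $(\gamma_j\pm\gamma_l')^\perp$ would give a contradiction.

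By compactness, there are a finite $\mathcal R_0\subset\mathcal R$ and a $\zeta>0$ with the following property.

> (∗) If $|P_m(\Gamma)-P_m(\Gamma')|\le3\zeta$ for all $m\in\mathcal R_0$, then each term of norm at least $\eta$ in either configuration lies, up to sign, within $\eta$ of a term of the other.

A tuple $(u_0,\dots,u_k)$ of listed or zero vectors defines a configuration with terms $\gamma_j=(u_i^Ta_j)_{i=0}^k$. The order-$m$ cumulant tensor of $(u_i^Tx)_i$ is $\rho^mc_mP_m(\Gamma)$. There are polynomially many tuples, so $CL$ fresh snapshots estimate all their $P_m$, $m\in\mathcal R_0$, within $\zeta$, with probability at least $1-N^{-2}$. A search in a fixed finite set of configurations then gives, for each tuple, a $\Gamma'$ to which (∗) applies.

*Step 3: pruning.* Say that a tuple *passes* if $\Gamma'$ has a term whose entry $0$ has modulus at least $q-\eta$ and whose other entries have modulus at most $q-4\eta$. Scan the list. Accept $u_0$ if every tuple $(u_0,u_1,\dots,u_k)$, with $u_1,\dots,u_k$ already accepted or zero, passes.

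An accepted $u_0$ has accuracy at least $q-2\eta$ on at most $k$ sources. If each of these already had an accepted vector of that accuracy, the tuple formed by those vectors would fail, by (∗). So each accepted vector covers a new source at accuracy $q-2\eta$, and at most $N$ are accepted.

Finally, suppose that some source has no accepted vector of accuracy at least $q-5\eta$. By (∗), its listed vector of accuracy at least $q$ would have passed every test and been accepted, a contradiction. ∎

## 4. THE SPLITTING ALGORITHM

We now consider the receivers (2), under (A1). The sources may have different, unknown laws and kurtoses of either sign. Define the hidden coordinates of a vector by

$$[u]_j=|\kappa_j|^{1/2}\,u^Ta_j .$$

The cross-cumulant vector

$$K(u,v)=\mathbb E[(u^Tx)^2(v^Tx)\,x]-|u|^2v-2(u^Tv)u$$

satisfies

$$[K(u,v)]_j=\operatorname{sign}(\kappa_j)\,[u]_j^2\,[v]_j. \tag{5}$$

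The receiver can therefore multiply hidden coordinates without knowing them. The usual cumulant iteration uses this to amplify the largest coordinate. We instead hold a whole group of coordinates at a common magnitude and split the group repeatedly, so that its sources share the expensive early measurements. The ingredients resemble McWeeny's purification [17] and the random splitting of [18]. Recursive splitting of subspaces was used for ICA in [19]; here a group is represented by a single vector.

We use the polynomials

$$R(\alpha)=\frac{9\alpha^5-5\alpha^9}4,\qquad R_0(\alpha)=\frac{5\alpha-\alpha^5}4 .$$

**Lemma 1.** *Let $S\ge1$ and $0<\nu<1$, with $N\nu^2\le S$. Suppose that $\max_j|[u]_j|\le1.01$ and $\sum_j[u]_j^2\le S$. Then $\tilde O(NS^3/(E\nu^2))$ snapshots give a vector $u'$ such that, with probability at least $1-N^{-9}$,*

$$\max_j\big|[u']_j-R([u]_j)\big|\le\nu .$$

*The same holds for $R_0$.*

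We call this operation a *step* of size $S$ and tolerance $\nu$.

**Proof:** First consider $K(u,v)$ for unit vectors. If $E\ge3$, divide the sensors into $O(N/E)$ blocks of at most $E-2$. One snapshot shows $u^Tx$, $v^Tx$ and one block $x_b$. It gives the unbiased estimate $(u^Tx)^2(v^Tx)x_b$ of that block of the moment in $K$. Its error along $a_j$ has $L^m$ norm at most $Cm^2|a_{j,b}|$, where $a_{j,b}$ is the corresponding block of $a_j$.

If $E\le2$, use blocks of one sensor and the identity

$$\alpha_1\alpha_2\alpha_3\alpha_4=\frac1{384}\sum_{\epsilon\in\{\pm1\}^4}\epsilon_1\epsilon_2\epsilon_3\epsilon_4\Big(\sum_i\epsilon_i\alpha_i\Big)^4 .$$

Each of the 16 terms is measured with one output on its own snapshot, and the same bound holds.

Average $n$ independent estimates per block. By (3), the total error along $a_j$ has $L^m$ norm at most $Cm^3/\sqrt n$. With $m$ of order $L$, all these errors are at most $CL^3/\sqrt n$ with probability at least $1-N^{-10}$. For vectors of squared norm $O(S)$, the error is multiplied by $O(S^{3/2})$.

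Now apply $K(u,\cdot)$ four times, starting from $u$, with coordinate errors at most $c\nu$. By (5), the second and fourth results have coordinates $[u]_j^5$ and $[u]_j^9$ up to $O(c\nu)$. All intermediate vectors have squared norm $O(S+N\nu^2)=O(S)$. Linear combinations give $R$ and $R_0$. ∎

The map $R$ has stable fixed points $0,\pm1$ and unstable fixed points $\pm\theta$, where $\theta=(4/5)^{1/4}<0.95$.

**Lemma 2.** *There is a constant $C_0$ such that the following holds for all small $\nu$. Let $|\alpha_0|\le1.01$ and $|\alpha_{i+1}-R(\alpha_i)|\le\nu$, and let $n\ge C_0\log(1/\nu)$.*

1. *For all $i\ge1$, $|\alpha_i|\le1+\nu$. If $|\alpha_0|\le1/2$, also $|\alpha_i|\le|\alpha_0|+2\nu$.*
2. *If $|\alpha_0|\le\theta-C_0\nu$, then $|\alpha_n|\le2\nu$.*
3. *If $|\alpha_0|\ge\theta+C_0\nu$, then $|\alpha_n|\ge1-2\nu$.*

*For $R_0$, the bound $|\alpha_i|\le1+\nu$ holds, and so does item 3 with $\theta$ replaced by $0$.*

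**Proof:** Both maps are odd, increase on $[0,1]$, and send $[1,1.01]$ into $[0.99,1]$. Also $|R(\alpha)|\le|\alpha|/2$ for $|\alpha|\le1/2$. This gives item 1. Next,

$$R(\alpha)-\alpha=\tfrac14\alpha(1-\alpha^4)(5\alpha^4-4),\qquad R'(\theta)=\tfrac95,\qquad R'(0)=R'(1)=0 .$$

In a fixed neighbourhood of $\theta$, a distance of at least $C_0\nu$ grows by a factor of at least $1.1$ per step, on the same side. After the sequence leaves this neighbourhood, a bounded number of steps brings it to a neighbourhood of $0$ or $1$ where $|R'|\le1/4$. After $i$ further steps its distance to that point is at most $4^{-i}+4\nu/3$. The argument for $R_0$ uses $R_0(\alpha)-\alpha=\alpha(1-\alpha^4)/4$, $R_0'(0)=5/4$ and $R_0'(1)=0$. ∎

The splitting algorithm takes a vector $u$ and a number $1\le S\le2N$. Set

$$D=\lceil6\log_2N\rceil,\qquad S_d=1+2^{-d}S,\qquad \delta_d=L^{-2}\sqrt{S_d/N},\qquad \nu_d=L^{-2}\delta_d .$$

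To *clean* a vector at depth $d$ is to apply $\lceil C_0\log(1/\nu_d)\rceil$ steps of $R$, of size $L^2S_d$ and tolerance $\nu_d$. One run builds a binary tree as follows.

1. The root is $u$, cleaned at depth $0$.
2. A node $v$ is retained if $|v|\ge1/(2\sqrt{\kappa_+})$. If more than $80DS$ nodes are retained at one depth, the run stops without output.
3. For each node $v$ retained at depth $d-1<D$, draw a standard Gaussian vector $g$. Its two children are $\theta v\pm\delta_dg$, cleaned at depth $d$.
4. The nodes retained at depth $D$ are normalized and returned.

The algorithm pools the outputs of $\lceil2L\rceil$ independent runs.

**Proposition 1.** *The splitting algorithm uses $\tilde O(N^2S^2/E)$ snapshots. Suppose that $\max_j|[u]_j|\le1.01$ and $\sum_j[u]_j^2\le S$. Then, with probability at least $1-N^{-2}$, every output has accuracy $1-o(1)$ on some source, and every source with $|[u]_j|\ge0.97$ has such an output.*

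**Proof:** A node of depth $d$ costs $\tilde O(NS_d^3/(E\nu_d^2))=\tilde O(N^2S_d^2/E)$ snapshots. At most $\min(2^d,160DS)$ such nodes are computed. Summing over $d$ gives the cost.

Call $j$ *alive* at a node $v$ of depth $d$ if $|[v]_j|>2\nu_d$, and *full* if $|[v]_j|\ge1-2\nu_d$. Assume for the moment that every step meets its tolerance. By Lemma 2, the indices alive at the root belong to $J=\{j:|[u]_j|>1/2\}$, which has at most $4S$ elements. Those with $|[u]_j|\ge0.97$ are full. A node with a full index is retained.

At a split, put $\gamma_j=\operatorname{sign}([v]_j)\,a_j^Tg$, with $\operatorname{sign}(0)=1$. Given the past, these are independent standard Gaussians. We may therefore regard them as drawn in advance for every position of the complete tree, which has at most $4N^6$ positions. With probability at least $1-N^{-4}$ they all satisfy $|\gamma_j|\le L$.

Up to sign, coordinate $j$ of a child starts at

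$$\theta|[v]_j|\pm\delta_d|\kappa_j|^{1/2}\gamma_j,$$

and the second term is $o(1)$. Put $\eta=1/(10D)$. Since $\nu_{d-1}\le2\nu_d=o(\eta\delta_d)$, Lemma 2 gives two rules.

- Index $j$ is alive in child $\pm$ only if it is alive in the parent and $\pm\gamma_j>-\eta$.
- If $j$ is full in the parent and $\pm\gamma_j\ge\eta$, it is full in child $\pm$.

Say that $j\in J$ *can reach* a position if $\pm\gamma_j>-\eta$ along the whole path to it. These events are independent over $j$. At depth $d$ each has probability at most $((1+\eta)/2)^d\le2^{1-d}$. We draw four consequences.

(i) By the Chernoff bound, with probability $1-O(N^{-4})$, every position of depth $d$ can be reached by only $O(LS_d)$ indices.

(ii) The probability that two indices can reach a common position of depth $D$ is at most $N^2\,2^D\,2^{2-2D}\le4N^{-4}$.

(iii) The expected number of reachable positions at each depth is at most $8S$. With probability at least $0.9$, it never exceeds $80DS$.

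(iv) Fix $j$ and follow the path given by the signs of $\gamma_j$. With probability at least $1-D\eta=0.9$, we have $|\gamma_j|\ge\eta$ along all of it.

We can now justify the assumption on the tolerances, by induction over the steps. While a child is cleaned, the indices alive in its parent contribute $O(LS_d)$ to the sum of squared coordinates, by (i). By item 1 of Lemma 2, the others contribute $O(N\delta_d^2L^2)=O(S_d)$. At the root the sum is $O(S)$ for the same reason. So Lemma 1 applies to each of the $\tilde O(N)$ steps.

If $2^d\le S$, there are at most $S$ nodes at depth $d$. Otherwise $S_d\le2$, and the coordinates that are not alive have total norm $O(\sqrt N\nu_d)=o(1)$. A retained node must then contain an alive index, so (iii) prevents an early stop. By (ii), a retained leaf has exactly one alive index, and its accuracy on that source is $1-o(1)$.

For an index that is full at the root, (iii) and (iv) hold together with probability at least $0.8$, and then it is returned. The probability that this fails in all the runs is at most $0.2^{2L}<N^{-3.2}$. A union bound completes the proof. ∎

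**Theorem 2.** *Under (1) and (A1), for every $1\le E\le N$ there is a polynomial-time receiver with $E$ outputs that uses $\tilde O(N^4/E)$ snapshots. For every orthogonal $A$, with probability at least $1-1/N$, it returns $N$ unit vectors, one of accuracy $1-o(1)$ for each source.*

**Proof:** Start from $g/(L\sqrt{\kappa_+})$, with $g$ standard Gaussian. Its hidden coordinates are at most $1$ in modulus with probability at least $1-N^{-4}$. Each has modulus at least $c/L$ with probability at least $0.9$.

Apply $\lceil C_0\log L^2\rceil$ steps of $R_0$, of size $2N$ and tolerance $L^{-2}$. This costs $\tilde O(N^4/E)$ snapshots and raises those coordinates above $0.97$ in modulus. Then run the splitting algorithm with $S=2N$.

After $\lceil L\rceil$ independent repetitions, every source has been returned and every output is accurate, except with probability $O(N^{-1.3})$. Two outputs belong to the same source exactly when their inner product exceeds $1/2$ in modulus, so duplicates can be removed. ∎

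When $E$ is large, the joint statistics of the outputs give a cheaper start for a single source.

**Theorem 3.** *Under (1) and (A1), with unrestricted computation, a receiver with $E$ outputs can extract one source with accuracy $1-o(1)$ and probability $1-o(1)$, for every orthogonal $A$, from*

$$\tilde O\big(\max(E,N^{1/3})\,N^4/E^4\big)$$

*snapshots.*

**Proof:** For $E<4$, use Theorem 2. We may also assume $E\le N/L^3$, since ignoring the extra outputs changes the bound by a power of $L$. Put

$$k=\max(E,\lceil N^{1/3}L\rceil),\qquad \ell=k/L^2,\qquad \Delta=\kappa_-k^2/(20N^2).$$

Apply a Haar rotation to a fixed $k$-dimensional subspace and to a fixed $N^{-3}$-net of its unit sphere. This gives a subspace $\mathcal V$ and a net of at most $e^{4kL}$ points, each uniform on the sphere of $\mathbb R^N$. Let

$$f(u)=\sum_j\kappa_j(u^Ta_j)^4,\qquad f_0=\frac3{N^2}\sum_j\kappa_j .$$

*Estimating $f$.* Divide an orthonormal basis of $\mathcal V$ into $O(k/E)$ blocks of size at most $E/4$. A round uses one snapshot for each ordered quadruple of blocks. For a unit $u\in\mathcal V$ with block components $u_b$, sum the products $\prod_{i=1}^4u_{b_i}^Tx$ over these snapshots. The sum has mean $3+f(u)$ and variance at most $C\sum\prod_i|u_{b_i}|^2=C$.

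Hence $O(kL/\Delta^2)$ rounds estimate $f$ within $\Delta$ on the whole net, with probability $1-o(1)$. This takes $\tilde O(kN^4/E^4)$ snapshots.

*Flat points have nearly equal values.* Call $u$ *flat* if $\max_j(u^Ta_j)^2\le\ell/N$. For one net point, write $A^Tu=\gamma/|\gamma|$ with $\gamma$ standard Gaussian, and put $t=5kL=o(N)$. The variables $W_j=\gamma_j^4\mathbf 1\{\gamma_j^2\le2\ell\}$ satisfy

$$\mathbb EW_j=3-O(e^{-\ell/2}),\qquad \mathbb EW_j^m\le C\,m!\,(C\ell)^{m-2}\quad(m\ge2).$$

By Bernstein's inequality, with probability at least $1-4e^{-t}$,

$$|\gamma|^2=N+O(\sqrt{Nt}),\qquad \sum_j\kappa_jW_j=3\sum_j\kappa_j+O(\sqrt{Nt}+\ell t).$$

On this event, if $u$ is flat, then $W_j=\gamma_j^4$ for all $j$, and

$$N^2|f(u)-f_0|=O(\sqrt{Nt}+\ell t)=O(k^2/L).$$

By a union bound, all flat net points satisfy $|f(u)-f_0|\le\Delta$ with probability $1-o(1)$.

*Finding a point that is not flat.* Let $u_*$ be the normalized projection of $a_1$ on $\mathcal V$. Then $(u_*^Ta_1)^2=(1+o(1))k/N$ in probability. Given this value, the other coordinates are uniform on a sphere. Their contribution to $f(u_*)$ is $f_0+O(k/N^2)+O_{\mathbb P}(N^{-3/2})$. So, with probability $1-o(1)$, the net point nearest to $u_*$ has $|f-f_0|\ge9\Delta$.

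A fixed net point $u_1$ is flat with probability $1-o(1)$. Choose the net point $u$ whose estimate differs most from that of $u_1$. This difference is at least $6\Delta$, whereas flat points give at most $4\Delta$. Thus $u$ is not flat.

*Finishing.* Put $S=\kappa_+N/(\kappa_-\ell)$. Run the splitting algorithm on $\lambda u$ for $\lambda=1.02^i/\sqrt{\kappa_+}$, $i=0,1,\dots,\lceil CL\rceil$, and stop at the first non-empty output. Proposition 1 applies to all these calls up to the first with $\max_j|[\lambda u]_j|\ge0.97$. That call returns a source, and any earlier output is also a source. The cost is $\tilde O(N^4/(Ek^2))$, which is $\tilde O(kN^4/E^4)$ because $k\ge E$. ∎

## 5. ASYMPTOTIC LOWER BOUNDS

A lower bound for one source cannot be obtained by revealing the other columns of $A$, since they determine the remaining one up to sign. We integrate by parts on the orthogonal group instead, in the spirit of the van Trees inequality [20]. High moments will exclude even one lucky source, and a cutoff will control adaptivity.

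In this section (A2) holds and $A$ is Haar distributed. The receiver may know the source laws. By conditioning on its private randomness, we may take it to be deterministic.

Fix $i$. For $j\ne i$, let $\partial_j$ be the derivative at $\varphi=0$ under the rotation

$$a_i\mapsto a_i\cos\varphi+a_j\sin\varphi,\qquad a_j\mapsto a_j\cos\varphi-a_i\sin\varphi,$$

and write $\partial=(\partial_j)_{j\ne i}$.

**Lemma 3.** *Fix $A$ and $U$, and let $p_A$ be the density of $y=Ux$. If $|Ua_i|,|Ua_j|\le\tau\le1$, then for all $m\ge2$,*

$$\|\partial_j\log p_A(y)\|_m\le Cm^2\tau^4 .$$

**Proof:** The other sources add to $y$ an independent term whose law does not depend on $\varphi$. The score of $y$ is therefore a conditional expectation of the score obtained without them, and it suffices to bound the latter.

Divide by $\sigma$ and project on the span of $Ua_i$ and $Ua_j$. We obtain $v=\mu_\varphi+z'$ in dimension at most two, where $z'$ is standard Gaussian and

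$$\mu_\varphi=\frac\rho\sigma\,U\big(a_i(\varphi)s_i+a_j(\varphi)s_j\big),\qquad |\mu_\varphi|,\ |\partial_\varphi\mu_\varphi|\le C\tau .$$

The density of $v$ relative to the Gaussian is $F(1,\varphi)$, where

$$F(\lambda,\varphi)=\mathbb E_s\exp\big(\lambda v^T\mu_\varphi-\lambda^2|\mu_\varphi|^2/2\big).$$

The moment tensors of $(s_i,s_j)$ of orders one, two and three are $0$, $I$ and $0$. They are invariant under rotation. Hence the entire function $\lambda\mapsto\partial_\varphi F(\lambda,0)$ has a zero of order at least four at the origin.

Put $\omega=\tau(1+|v|)$. That function is bounded by $C$ on the disc $|\lambda|\le1/\omega$. If $\omega\le1$, the Schwarz lemma gives $|\partial_\varphi F(1,0)|\le C\omega^4$, while $F(1,0)\ge c$. If $\omega>1$, direct differentiation gives $|\partial_\varphi\log F(1,0)|\le C\omega\le C\omega^4$. The score is thus at most $C\tau^4(1+|v|)^4$ in modulus, which proves the claim. ∎

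**Lemma 4.** *Let $V$ be a matrix with $e$ orthonormal rows, determined by the first $t$ outputs. Put $M_t=\max_{n\le t}\max_j|U_na_j|$, with $M_0=0$. For $0<\tau\le1$ and every integer $p\ge2$,*

$$\big\|\mathbf 1\{M_t\le\tau\}\,|Va_i|\big\|_{2p}\le C\Big(\sqrt{\frac{e+p}N}+\frac p{N\tau}+p^3\tau^4\sqrt{\frac tN}\Big). \tag{6}$$

**Proof:** Derivatives are taken with the outputs, and hence $V$ and all the $U_n$, held fixed. Let $\chi$ be the function of $M_t$ that equals $1$ below $\tau$, equals $0$ above $2\tau$, and is linear in between. Each function $|U_na_l|$ has $\partial$-gradient of norm at most $1$ almost everywhere. Hence $|\partial\chi|\le1/\tau$ almost everywhere.

For $Q=|Va_i|^2$ we have $\partial_jQ=2(Va_i)^TVa_j$. Therefore

$$|\partial Q|^2\le4Q,\qquad \sum_{j\ne i}\partial_j^2Q=2e-2NQ .$$

The likelihood of the outputs is the product of the densities $p_A(y(n))$, each formed with $U_n$. Its score is $\xi_j=\sum_{n\le t}\partial_j\log p_A(y(n))$. Invariance of Haar measure gives $\mathbb E[\partial_j\Phi+\Phi\xi_j]=0$ for every bounded $\Phi$ that is uniformly Lipschitz in $A$.

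Take $\Phi=\chi^{2p}Q^{p-1}\partial_jQ$ and sum over $j$. With $Z=\chi\sqrt Q$, this yields

$$N\,\mathbb EZ^{2p}\le(e+2p)\,\mathbb EZ^{2p-2}+\mathbb E\big[Z^{2p-1}\big(2p/\tau+\chi|\xi|\big)\big].$$

By Hölder's inequality,

$$\|Z\|_{2p}\le\sqrt{\frac{e+2p}N}+\frac{2p/\tau+\big\|\chi|\xi|\big\|_{2p}}N. \tag{7}$$

On $\{\chi>0\}$, the score $\xi_j$ equals

$$\xi_j'=\sum_{n\le t}\mathbf 1\Big\{\max_l|U_na_l|\le2\tau\Big\}\,\partial_j\log p_A(y(n)).$$

Given $A$, this is a martingale. Lemma 3 and (3) give $\|\xi'_j\|_{2p}\le Cp^3\tau^4\sqrt t$. By Minkowski's inequality, $\big\|\chi|\xi|\big\|_{2p}\le Cp^3\tau^4\sqrt{Nt}$. Substitution in (7) proves (6). ∎

**Theorem 4.** *Assume (1) and (A2), with $A$ Haar distributed. Let a receiver with $E$ outputs return a unit vector $u$ after*

$$T\le\frac{N^4}{E^3L^{11}}$$

*snapshots. Then $\max_j|u^Ta_j|\le1/2$ with probability at least $1-1/N$. For a non-adaptive receiver, the same holds for $T\le N^5/(E^4L^{11})$.*

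**Proof:** Take $p=\lceil4L\rceil$ and $\tau=C_1\sqrt{(E+p)/N}$, with $C_1$ a large constant. Suppose first that $\tau\le1/2$.

In the adaptive case, $p^3\tau^3\sqrt{T/N}=o(1)$. So the right side of (6) is at most $\tau/3$ for all $t\le T$ and $e\le E$. Treat $u^T$ as a final matrix $U_{T+1}$. Markov's inequality gives

$$\mathbb P\big(M_t\le\tau,\ |U_{t+1}a_i|>\tau\big)\le3^{-2p}\le N^{-8}.$$

Sum over $i$ and $0\le t\le T$. With probability at least $1-1/N$ the level $\tau$ is never crossed, and $u$ has accuracy at most $\tau$ on every source.

In the non-adaptive case, (6) with $t=0$ applies to each $U_n$ and gives $\mathbb P(M_T>\tau)\le N^{-2}$. Now use (6) with $t=T$ and $V=u^T$. Its right side is $o(1)$, because $p^3\tau^4\sqrt{T/N}=o(1)$. Markov's inequality and a sum over $i$ give the claim.

Finally, if $\tau>1/2$, then $E\ge cN$ and $T\le CN/L^{11}$ in both cases. Use (6) with $\tau=1$, $t=T$ and $V=u^T$. The indicator equals one and the right side is again $o(1)$. ∎

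## 6. COMPARISON OF THE BOUNDS

Let $T_{\rm one}(N,E)$ be the least number of snapshots with which a receiver with $E$ outputs attains accuracy $0.99$ on one source, with probability at least $2/3$, for every orthogonal $A$. Define $T_{\rm all}(N,E)$ in the same way for all $N$ sources. Theorems 2–4 give the following.

**Corollary 1.** *Under (1), (A1) and (A2), and up to powers of $\log N$,*

$$T_{\rm one}(N,1)\asymp T_{\rm all}(N,1)\asymp N^4,\qquad T_{\rm one}(N,E)\asymp\frac{N^4}{E^3}\quad\text{for }E\ge N^{1/3}.$$

*The first rate is attained in polynomial time. A non-adaptive receiver with one output needs at least $N^5$ snapshots, up to powers of $\log N$, even for one source.*

With one output, the first source thus accounts for the whole cost up to logarithms, and adaptivity saves a factor of at least $N$. Simultaneous outputs give a further advantage. For $E\ge N^{1/3}$, extraction takes $N^4/E^2$ scalar readings in total, against $N^4$ when they are taken one at a time.

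The picture is not complete for all $E$. For $E<N^{1/3}$, the bounds on $T_{\rm one}$ differ by the factor $\min(E^2,N^{1/3}/E)\le N^{2/9}$, apart from logarithms. For polynomially large $E$, we have not determined $T_{\rm all}$. The receiver of Theorem 3 uses an exhaustive search.

## 7. CONCLUSIONS

We have compared extraction and separation for noisy orthogonal mixtures of bounded sources. With recorded data and identically distributed sources, every extraction algorithm yields a separation algorithm with essentially the same sample size and accuracy, at any slightly higher signal level. The overhead is polynomial, although its exponent grows as the two levels approach each other.

With a single adaptive output, and sources of zero skewness and kurtoses bounded away from zero, the splitting algorithm recovers all the sources within logarithmic factors of the number of snapshots that any receiver needs for one. In that model, asking for fewer sources saves almost nothing, while adaptivity and simultaneous outputs each save polynomial factors.
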